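# Fitting Post-Nonlinear Causal Models without Local Optima

Claude

*Autonomous unpublished manuscript*

## Abstract

The post-nonlinear causal model is usually fitted by making the output $g_2(x_2)-g_1(x_1)$ as independent as possible of the assumed cause $x_1$. The noise distribution is unknown, so the problem is not convex, and a poor local optimum can lead to rejection of the true causal direction. We show that this difficulty can be removed for every log-concave noise distribution. If the density of the output is estimated within the log-concave class, the population objective decreases along the straight line from any pair $(g_1,g_2)$ to the true pair. It therefore has no spurious local minima on any convex class containing the truth. The proof rests on a new inequality: relative entropy with respect to a log-concave law decreases when both laws are quantile-averaged with a second log-concave law. We deduce that alternating between two convex programs recovers the model from a large sample, whatever the initialization. For smooth noise that is not log-concave, we show that a weak effect creates a trap for the mutual information.

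**Keywords:** causal discovery, post-nonlinear model, mutual information, local optima, log-concavity, displacement interpolation

## 1. Introduction

A causal direction can be tested by fitting a generative model and checking whether the recovered noise is independent of the assumed cause. Zhang and Hyvärinen (2010) proposed such a two-step method for the post-nonlinear (PNL) model, and its identifiability was analysed by Zhang and Hyvärinen (2009). The first step minimizes a mutual information by gradient descent. Its authors noted that the descent may stop at a local optimum, and suggested heuristic initializations. The issue matters because the second step cannot tell a wrong causal direction from a failed optimization.

Global guarantees are available when the noise distribution is known. The likelihood of a transformation model with a given log-concave error density is concave (Hothorn et al., 2018). Keropyan et al. (2023) give a concave rank objective for Gaussian noise, but for unknown noise they rely on the existence of a consistent local maximizer. Dümbgen et al. (2011) estimate an unknown log-concave error density jointly with a regression function, and Samworth and Yuan (2012) use the same idea in linear independent component analysis (ICA). Their consistency results concern the global optimum, for which the former use stochastic search. Optimization can also be avoided by estimating derivatives of the conditional distribution function, which requires a continuous cause and smoothness (Horowitz, 1996; Chiappori et al., 2015).

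However, these results do not say whether the fitting problem itself has spurious optima when both nonlinearities and the noise law are unknown. In linear ICA such optima are known to occur (Pham and Vrins, 2005). We obtain three results for the PNL model.

1. If the noise and the working density are log-concave, there are no spurious local minima (Theorem 2). Nothing is assumed about the distribution of the cause or the smoothness of its effect. To our knowledge this is new even for linear regression with unknown log-concave errors.
2. On a large sample, every point at which an alternating convex method stalls is close to an exact solution (Theorem 3).
3. For a linear effect and smooth noise, the unrestricted mutual information can trap a descent at the wrong sign of the effect if and only if the noise is not log-concave (Theorem 4). On a convex class it can have spurious minima even for Gaussian noise (Proposition 1).

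## 2. Causal Model and Proposed Objective

Suppose that $x_1$ causes $x_2$ according to

$$x_2=f_2(f_1(x_1)+e),\tag{1}$$

where $e$ has law $\gamma$ and is independent of $x_1$. The function $f_1$ is measurable. The distortion $f_2$ is continuous and invertible, and after a change of signs we may take it to be increasing. The cause may be discrete or a vector, so Eq. 1 covers any node of a causal graph with given parents.

Let $\mathcal G$ be the convex set of pairs $g=(g_1,g_2)$ with $g_1$ measurable and $g_2$ continuous and strictly increasing on the range of $f_2$. The *output* of $g$ is

$$y=g_2(x_2)-g_1(x_1).$$

The true pair $g^*=(f_1,f_2^{-1})$ has output $e$. Write $\mu_x$ for the law of $y$ given $x_1=x$, $D$ for relative entropy, and $I(g)=I(x_1,y)$ for the mutual information. For a working noise law $\nu$, put

$$\mathcal L(g,\nu)=E\,D(\mu_{x_1}\|\nu)=I(g)+D(P_y\|\nu).\tag{2}$$

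Up to a constant this is the negative log-likelihood (see Zhang et al., 2015). Minimizing it over all $\nu$ gives $I(g)$, the objective of Zhang and Hyvärinen (2010).

We instead minimize over the class $\mathcal C$ of laws with a log-concave density:

$$\mathcal L(g)=\inf_{\nu\in\mathcal C}\mathcal L(g,\nu).\tag{3}$$

The class $\mathcal C$ is nonparametric. It includes the Gaussian, Laplace, logistic, Gumbel, exponential and uniform laws. We call $g$ a *solution* if $\mathcal L(g)=0$, that is, if its output is log-concave and independent of $x_1$.

We use the weak lower semicontinuity of $D$ and the following facts. Here $Q_\nu$ denotes the quantile function of $\nu$.

- **(F1)** $\nu\in\mathcal C$ if and only if $Q_\nu$ is $C^1$ on $(0,1)$ and $1/Q_\nu'$ is positive and concave (Bobkov, 1996).
- **(F2)** If $P$ is non-degenerate and has a first moment, the supremum of $\int\log q\,dP$ over log-concave densities $q$ is finite and attained. It is continuous in $P$ for the Wasserstein distance $W_1$ (Dümbgen et al., 2011, Theorems 2.2 and 2.15).
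- **(F3)** A log-concave density has exponentially decaying tails and is bounded by the reciprocal of its standard deviation. A weak limit of laws in $\mathcal C$ is either in $\mathcal C$ or a point mass (see Saumard and Wellner, 2014).

## 3. Absence of Local Optima

### 3.1 Relation to quantile averaging

Consider the segment $g^t=(1-t)g+tg^*$, $0\le t\le1$. Its output is $(1-t)y+te$. Given $x_1=x$, the variable $y$ is an increasing function of $e$, so the quantile functions of the two terms add. For any law $\mu$, define $\mu_t$ by

$$Q_{\mu_t}=(1-t)Q_\mu+tQ_\gamma.\tag{4}$$

The conditional law of the output of $g^t$ is then $(\mu_x)_t$.

Eq. 4 is the displacement interpolation from $\mu$ to $\gamma$ (McCann, 1997). We move the working law $\nu$ by the same rule. If $\nu,\gamma\in\mathcal C$, then $\nu_t\in\mathcal C$ by (F1), because a weighted harmonic mean of positive concave functions is concave. This closure property is known (Santambrogio and Wang, 2016; Zobel and Munk, 2026). It remains to compare $D(\mu_t\|\nu_t)$ with $D(\mu\|\nu)$.

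### 3.2 An inequality for relative entropy

Fix $\gamma\in\mathcal C$. For $\nu\in\mathcal C$ and any law $\mu$ with $D(\mu\|\nu)<\infty$, define

$$\kappa(\mu,\nu)=\inf_{0<t\le1}\frac{D(\mu\|\nu)-D(\mu_t\|\nu_t)}{t}.$$

**Theorem 1 (Quantile averaging reduces relative entropy)** *For every such pair $(\mu,\nu)$ the following hold.*

*(i) The function $t\mapsto D(\mu_t\|\nu_t)$ is nonincreasing on $[0,1]$.*

*(ii) If $\mu\ne\nu$, then $\kappa(\mu,\nu)>0$. More generally, $\liminf_j\kappa(\mu^j,\nu^j)>0$ for every sequence of such pairs converging weakly to $(\mu,\nu)$.*

When $\nu=\gamma$ the reference law does not move, and (i) follows from McCann's displacement convexity. When $\mu$ is a translate of $\nu$, it is close to the comparison of location experiments of Lehmann (1988). Gozlan et al. (2026) study transport-entropy constants along the same interpolation, also in quantile coordinates. In Theorem 1, $\mu$ is arbitrary and the two log-concave laws are unrelated.

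**Proof.** Let $A=Q_\nu$, $B=Q_\gamma$ and $K=1/B'$. Extend the concave function $K$ continuously to $[0,1]$. For $t<1$ put $\tau=t/(1-t)$ and

$$A_\tau=A+\tau B,\qquad J_\tau=1/A_\tau'.$$

Each $J_\tau$ is concave, and $J_\tau$ decreases with $\tau$.

Since $\mu\ll\nu$, we have $Q_\mu=A\circ\sigma$, where $\sigma$ is the quantile function of an absolutely continuous law $\pi$ on $(0,1)$. Define $\sigma_\tau$ by

$$A_\tau(\sigma_\tau(s))=A(\sigma(s))+\tau B(s).\tag{5}$$

This is possible because the right side lies between $A_\tau(s)$ and $A_\tau(\sigma(s))$. Let $\pi_\tau$ be the law with quantile function $\sigma_\tau$, and let $\lambda$ be the uniform law. The increasing map $(1-t)A_\tau$ sends $\pi_\tau$ to $\mu_t$ and $\lambda$ to $\nu_t$. Hence

$$d(\tau):=D(\pi_\tau\|\lambda)=D(\mu_t\|\nu_t).$$

*Step 1: the derivative in the regular case.* Call $\pi$ regular if its density is continuous, positive, and equal to 1 near both endpoints. In that case $\sigma_\tau$ is a $C^1$ diffeomorphism that equals the identity outside a fixed compact interval, and

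$$d(\tau)=-\int_0^1\log\sigma_\tau'\,ds,\qquad \sigma_\tau'=J_\tau(\sigma_\tau)\,(Q_\mu'+\tau B').$$

Fix $\tau$. Let $C=\sigma_\tau^{-1}$ be the distribution function of $\pi_\tau$, let $c=C'$, and set

$$\eta(u)=C(u)-u,\qquad\delta(u)=B(C(u))-B(u).$$

At $u=\sigma_\tau(s)$, Eq. 5 gives $\partial_\tau\sigma_\tau=J_\tau\delta$. Therefore

$$\partial_\tau\log\sigma_\tau'=-J_\tau B'+J_\tau'\delta+J_\tau B'(C)c=J_\tau'\delta+J_\tau\delta'.$$

This holds unless $u$ is one of the countably many kinks of $J_0$ or $K$. The integrand $\log\sigma_\tau'$ is locally Lipschitz in $\tau$, uniformly in $s$. So $d$ is locally Lipschitz, and

$$-d'(\tau)=\int_0^1(J_\tau'\delta+J_\tau\delta')\,c\,du.$$

Now put

$$\beta(u)=\int_u^{C(u)}\big(B(s)-B(u)\big)\,ds\ \ge0.$$

Then $\beta'=\delta c-\eta/K$. Substitute for $\delta c$ and integrate by parts. There are no boundary terms, as $\beta$ and $\eta$ have compact support. We get

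$$-d'(\tau)=\int\beta\,d(-J_\tau')+\int J_\tau\,k\,du,\qquad k=c\,\delta'-(\eta/K)'.\tag{6}$$

The first integral is nonnegative because $J_\tau$ is concave.

For the second integral let $\ell=K+K'\eta$. This is the tangent to $K$ at $u$, evaluated at $C(u)$, so concavity gives $\ell\ge K(C)$. Since $\delta'=c/K(C)-1/K$,

$$k=\frac{c^2}{K(C)}-\frac{2c}{K}+\frac{\ell}{K^2}
=K(C)\Big(\frac{c}{K(C)}-\frac1K\Big)^2+\frac{\ell-K(C)}{K^2}\ \ge0.\tag{7}$$

*Step 2: removing regularity.* Let $\chi\ge0$ be continuous with compact support in $(0,1)$, and let $\psi\in\mathbb R$. For any law $\varpi$ on $(0,1)$ with distribution function $C$, define $\ell$ as above and set

$$\Lambda(\varpi)=\int\chi\Big(2\psi-\frac2K\Big)d\varpi+\int\chi\Big(\frac{\ell}{K^2}-\psi^2K(C)\Big)du.$$

This functional is bounded and weakly continuous. Since $c^2/K(C)\ge2\psi c-\psi^2K(C)$, Eqs. 6 and 7 show that, for regular $\pi$,

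$$d(0)-d(\tau)\ \ge\ \int_0^\tau\Lambda(\pi_r)\,dr\qquad\text{whenever }\chi\le J_\tau.\tag{8}$$

A general $\pi$ is the weak limit of regular laws $\pi^m$ with $\limsup_m D(\pi^m\|\lambda)\le D(\pi\|\lambda)$. To construct them, average the density over a fine partition and mix in a small multiple of $\lambda$. Neither operation increases the divergence. Then make the resulting positive step function regular by a bounded change on a set of small measure.

We have $\sigma^m\to\sigma$ almost everywhere, so Eq. 5 gives $\pi_r^m\to\pi_r$ weakly for each $r$. Lower semicontinuity and bounded convergence extend Eq. 8 to $\pi$.

Taking $\chi=0$ gives $D(\mu_t\|\nu_t)\le D(\mu\|\nu)$. Applying this to the pair $(\mu_t,\nu_t)$ proves (i).

*Step 3: if $\pi\ne\lambda$, then $\Lambda(\pi)>0$ for some $\chi$ and $\psi$.* Suppose not, and let $c$ be the density of $\pi$. By varying $\chi$ for each rational $\psi$, we find that for almost every $u$,

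$$2\psi c-\psi^2K(C)-2c/K+\ell/K^2\le0\qquad\text{for all }\psi\in\mathbb R.$$

At $\psi=1/K$ the left side equals $(\ell-K(C))/K^2\ge0$. So this $\psi$ is a maximizer and the maximum is zero. It follows that

$$\ell=K(C)\quad\text{and}\quad c=K(C)/K\qquad\text{almost everywhere.}$$

Hence $\eta'=\eta K'/K$, and so $\eta=aK$ for a constant $a\ne0$. As $\eta$ vanishes at both endpoints, so does $K$.

Suppose that $a>0$, and let $u_0\in(0,1)$ be the largest maximizer of $K$. For $u<u_0$ we have $K'(u)\ge0$, and thus $K(C(u))=\ell(u)\ge K(u)$ almost everywhere. Letting $u\uparrow u_0$ gives $K(C(u_0))\ge K(u_0)$. This is impossible, because $C(u_0)>u_0$. The case $a<0$ is symmetric.

*Step 4: proof of (ii).* Choose $\chi$ and $\psi$ with $\Lambda(\pi)=2\varepsilon>0$, scaled so that $\chi\le J_0/2$. Let $j\to\infty$ and $\tau\to0$ jointly.

The law with quantile function $A^j_\tau$ converges to $\nu$, so its distribution function converges uniformly. Also $Q_{\mu^j}+\tau B\to Q_\mu$ almost everywhere. By Eq. 5, $\sigma^j_\tau\to\sigma$ almost everywhere, and hence $\Lambda(\pi^j_\tau)\to2\varepsilon$.

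Next, concavity and the mean value theorem give, for small $h>0$,

$$J^j_\tau(u)\ge\frac{h}{\max\{A^j_\tau(u+h)-A^j_\tau(u),\ A^j_\tau(u)-A^j_\tau(u-h)\}}.$$

Since $A^j_\tau\to A$ locally uniformly, we eventually have $J_\tau^j\ge\chi$.

Thus there is $\tau_0\in(0,1]$ such that, for all large $j$, Eq. 8 gives $d^j(0)-d^j(\tau)\ge\varepsilon\tau$ for $\tau\le\tau_0$. By (i) and $\tau\ge t$, this yields $\kappa(\mu^j,\nu^j)\ge\varepsilon\tau_0$. ∎

### 3.3 Landscape of the objective

By Section 3.1, whenever $\nu\in\mathcal C$ and $\mathcal L(g,\nu)<\infty$,

$$\mathcal L(g^t,\nu_t)\le\mathcal L(g,\nu)-t\,E\,\kappa(\mu_{x_1},\nu).\tag{9}$$

The integrand is measurable, since by Theorem 1(i) the infimum defining $\kappa$ can be taken over rational $t$.

**Theorem 2 (No spurious local minima)** *Suppose that Eq. 1 holds with log-concave noise. If $g\in\mathcal G$ and $0<\mathcal L(g)<\infty$, there is $a>0$ such that*

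$$\mathcal L\big((1-t)g+tg^*\big)\le\mathcal L(g)-at\qquad(0\le t\le1).$$

*Along this segment $\mathcal L$ decreases strictly until it reaches zero. In particular, on any convex subset of $\mathcal G$ containing $g^*$, every local minimum of finite value is a solution.*

**Proof.** By Eq. 2, $D(P_y\|\nu)<\infty$ for some $\nu\in\mathcal C$. By (F3), $y$ then has a finite first moment and finite differential entropy. So by (F2) the infimum in Eq. 3 is attained, say at $\nu$.

Since $\mathcal L(g)>0$, we have $\mu_{x_1}\ne\nu$ with positive probability. Theorem 1 gives $a=E\,\kappa(\mu_{x_1},\nu)>0$. As $\nu_t\in\mathcal C$, Eq. 9 proves the bound. Applying the same argument to each $g^t$ gives the remaining claims. ∎

Theorem 2 has three immediate consequences.

- **Gradients.** Let $g^\theta$ depend affinely on a parameter $\theta$, with $g^{\theta^*}=g^*$. Wherever $\mathcal L$ is positive and differentiable, $\langle\nabla\mathcal L(\theta),\theta-\theta^*\rangle>0$. So the gradient does not vanish there, and a small gradient step reduces the distance to the truth.
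- **Additive noise.** If $f_2$ and $g_2$ are the identity, $\mathcal L$ is, up to a constant, the negative population profile log-likelihood of Dümbgen et al. (2011). It therefore has no spurious minima on any convex class containing the regression function.
- **The original objective.** If the output of $g$ is log-concave and $0<I(g)<\infty$, then $I(g^t)\le\mathcal L(g^t)\le I(g)-at$. So the output at a spurious local minimum of $I$ is never log-concave.

## 4. Method for Estimation

### 4.1 An alternating method

Let $\Theta\subset\mathbb R^d$ be compact and convex. Let $g^\theta\in\mathcal G$ depend affinely on $\theta\in\Theta$, as in a basis expansion, and have output $y_\theta$. We assume that $g^*=g^{\theta^*}$ for some $\theta^*\in\Theta$, that each $g_2^\theta$ is $C^1$ with positive derivative, and that

$$Z=\sup_\theta|y_\theta|\qquad\text{and}\qquad W=\sup_\theta\big|\log (g_2^\theta)'(x_2)\big|$$

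have finite means.

For $M\ge1$, let $\mathcal V_M$ be the set of convex $M$-Lipschitz functions $V$ on $\mathbb R$ with $\int e^{-V}=1$. Given $n$ independent observations, define

$$\hat L(\theta,V)=\frac1n\sum_{i=1}^n\Big\{V\big(y^{(i)}_\theta\big)-\log (g_2^\theta)'\big(x_2^{(i)}\big)\Big\}.$$

Its expectation is

$$L(\theta,V)=\mathcal L(g^\theta,e^{-V})+L_0,$$

where $L_0=H(e)-E\log (g_2^*)'(x_2)$ is a finite constant and $H$ is differential entropy.

The method starts from any $\theta$ and minimizes $\hat L$ alternately over $V\in\mathcal V_M$ and over $\theta\in\Theta$. The $\theta$-step is a convex program. So is the $V$-step, once the normalization is relaxed to $\int e^{-V}\le1$. The $V$-step is finite-dimensional, because an optimal $V$ is linear between the observed outputs and has slopes $\pm M$ beyond them.

Call a pair *$\varepsilon$-stalled* if neither step alone lowers the objective by more than $\varepsilon$. Let $S\subset\Theta$ be the set of solutions.

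**Theorem 3 (Recovery from every initialization)** *Suppose that Eq. 1 holds with log-concave noise, and let $r>0$. For every sufficiently large $M$ there is $\varepsilon>0$ such that, almost surely for all large $n$, every $\varepsilon$-stalled pair of $\hat L$ satisfies $\operatorname{dist}(\theta,S)<r$. The method reaches such a pair within $(EZ+2EW+\log M+1)/\varepsilon$ rounds from any starting point.*

**Proof.** *Step 1: the cost of the Lipschitz bound.* Let $h_M(\theta)=\inf_{V\in\mathcal V_M}L(\theta,V)$. It is continuous in $\theta$ by dominated convergence, and nonincreasing in $M$. It is also convex in $M$. Indeed, a convex combination of normalized potentials has $\int e^{-V}\le1$ by Hölder's inequality, so normalizing it can only lower $L$.

As $M\to\infty$, $h_M(\theta)$ decreases to $h_\infty(\theta)=\mathcal L(g^\theta)+L_0$. To see this, let $e^{-V}$ be any upper semicontinuous log-concave density. The convex $M$-Lipschitz functions $V^M(z)=\inf_w\{V(w)+M|z-w|\}$ increase to $V$, and $\int e^{-V^M}\to1$ by (F3).

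The limit $h_\infty$ is continuous by (F2). Dini's theorem therefore gives

$$\omega_M:=\sup_\theta\,\big(h_{M/2}(\theta)-h_\infty(\theta)\big)\to0.$$

By convexity in $M$,

$$h_M(\theta)-h_{M/(1-t)}(\theta)\le\frac{2\omega_M\,t}{1-t}.\tag{10}$$

*Step 2: exact stalls of $L$.* Let $(\theta,V)$ be $0$-stalled for $L$. Write $\nu=e^{-V}$, $\nu_t=e^{-V_t}$ and $\theta_t=(1-t)\theta+t\theta^*$.

We have $(1/Q_\nu')'=-V'\circ Q_\nu$. Hence a log-concave law has its potential in $\mathcal V_M$ exactly when $1/Q_\nu'(u)\le M\min(u,1-u)$. Since $Q'_{\nu_t}\ge(1-t)Q'_\nu$, it follows that $V_t\in\mathcal V_{M/(1-t)}$. Moreover $V_t\to V$ pointwise as $t\to0$, because $Q_{\nu_t}\to Q_\nu$ in $C^1$ on compact sets.

Decompose

$$\begin{aligned}L(\theta_t,V_t)-L(\theta,V)={}&[L(\theta_t,V)-L(\theta,V)]+[L(\theta,V_t)-L(\theta,V)]\\&+E\big[(V_t-V)(y_{\theta_t})-(V_t-V)(y_\theta)\big].\end{aligned}$$

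The first bracket is nonnegative, since the pair is stalled. The second is at least $-2\omega_Mt/(1-t)$ by Eq. 10.

The last term is $o(t)$. For $t\le1/2$, its integrand divided by $t$ is bounded by $3M|e-y_\theta|$. This quotient tends to zero whenever $V$ is differentiable at $y_\theta$, because subgradients of converging convex functions at converging points then tend to $V'(y_\theta)$. That event has probability one, as $y_\theta$ has a density.

Comparing with Eq. 9 and letting $t\to0$, we obtain

$$E\,\kappa(\mu^\theta_{x_1},\nu)\le2\omega_M.\tag{11}$$

*Step 3: for large $M$, exact stalls lie within $r$ of $S$.* Otherwise there are stalled pairs $(\theta^j,V^j)$, for bounds $M_j\to\infty$, with $\theta^j\to\theta\notin S$. Let $\nu^j=e^{-V^j}$. The values $\mathcal L(g^{\theta^j},\nu^j)=h_{M_j}(\theta^j)-L_0$ are bounded.

Choose two disjoint compact intervals that each contain $y_{\theta^j}$ with probability at least $1/3$ for large $j$. By Eq. 2 and the data processing inequality, their $\nu^j$-masses are bounded below. The density bound in (F3) then bounds the variances of the $\nu^j$, and Chebyshev's inequality bounds their means. A subsequence therefore converges weakly to a law $\nu$. This law charges both intervals, so $\nu\in\mathcal C$.

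For every $x$ we have $\mu_x^{\theta^j}\to\mu_x^\theta$ weakly. By lower semicontinuity and Fatou's lemma, $D(\mu^\theta_{x_1}\|\nu)<\infty$ almost surely. Since $\theta\notin S$, we have $\mu^\theta_{x_1}\ne\nu$ with positive probability. Theorem 1(ii) and Fatou's lemma now give

$$\liminf_jE\,\kappa(\mu^{\theta^j}_{x_1},\nu^j)>0,$$

which contradicts Eq. 11.

*Step 4: passing to the sample.* Fix such a large $M$. Every $V\in\mathcal V_M$ satisfies $V\ge-\log(M/2)$ and $V(z)\ge V(0)-M|z|$. Compare $V$ with $V_0(z)=|z|+\log2$. If $V$ is within 1 of optimal for some $\theta$, either for $L$ or for $\hat L$ with $n$ large, then

$$V(0)\le R:=(M+1)(EZ+1)+2.$$

For such $V$, normalization and convexity force $V(\pm e^{R+1})\ge R+1$. The densities $e^{-V}$ thus have uniformly exponential tails. By the Arzelà–Ascoli theorem,

$$\mathcal K=\Theta\times\{V\in\mathcal V_M:V(0)\le R\}$$

is compact, with locally uniform convergence in $V$. On $\mathcal K$ the summands of $\hat L$ are continuous and have an integrable envelope. Hence $\hat L\to L$ uniformly on $\mathcal K$, almost surely.

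The largest decrease of $L$ achievable in one step is continuous on $\mathcal K$. By Step 3 it is positive where $\operatorname{dist}(\theta,S)\ge r$, so it is at least $2\varepsilon$ there for some $\varepsilon\in(0,1]$. By uniform convergence, no such pair is $\varepsilon$-stalled for $\hat L$ when $n$ is large.

Finally, let bars denote sample means. After the first $V$-step, $\hat L\le\bar Z+\bar W+\log2$, while always $\hat L\ge-\bar W-\log(M/2)$. Each round that starts at a pair which is not $\varepsilon$-stalled gains more than $\varepsilon$. This gives the bound on the number of rounds. ∎

### 4.2 Practical considerations

The Lipschitz bound in the $V$-step prevents a real failure. Take Gaussian noise, $g_1=0$, $g_2$ the distribution function of $x_2$, and $\nu$ uniform on $[0,1]$. This $\nu$ is the law of the output, so it is optimal for $g$. Conversely, any pair of finite cost under $\nu$ has $\int g_2'\le1$, so $g$ is optimal for $\nu$ by Gibbs' inequality. Unconstrained alternation therefore stalls here. The joint direction in Eq. 9 still descends, but neither step can follow it alone.

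Zhang and Hyvärinen (2010) suggested initializing by Gaussianization, and Theorem 2 supports one version of this rule. Suppose that the noise is log-concave with full support and that $I(x_1,x_2)<\infty$. Start with $g_1=0$ and with $g_2(x_2)$ Gaussian. The output is then log-concave, so $I$ never exceeds its initial value along the segment to the truth. No barrier of the original objective separates this start from a solution.

Our results apply to convex function classes, such as splines or networks with a fixed hidden layer. They do not exclude local optima created by training the hidden weights of a narrow network.

## 5. Results for the Unrestricted Mutual Information

We now return to $I(g)$, where log-concavity of the noise turns out to be an exact dividing line for one kind of trap.

Let $x_1$ be real, bounded and non-constant, and let $x_2=\alpha x_1+e$ with $\alpha>0$. Assume that $e$ has a positive $C^1$ density $p$ whose score $\rho=(\log p)'$ is Lipschitz. Student laws and finite Gaussian mixtures with a common variance are examples.

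Consider all $g\in\mathcal G$ with $g_1(x)=bx$. If $x_1$ takes only two values, this is all of $\mathcal G$ up to additive constants. When $b=0$, we have $I(g)=I(x_1,x_2)$ for every $g_2$. So a descent with $b<0$ that gets below this level can never correct the sign of $b$.

**Theorem 4 (Traps at the wrong sign)** *In this setting, $I(g)$ is bounded away from zero on $\{b\le0\}$. Moreover:*

*(i) If $p$ is log-concave, then $I(g)\ge I(x_1,x_2)$ whenever $b<0$.*

*(ii) If $p$ is not log-concave, then for every sufficiently small $\alpha$ there is $g$ with $b<0$ and $I(g)<I(x_1,x_2)$. On every path from this $g$ along which $b$ is continuous and $I$ is nonincreasing, $I$ stays bounded away from zero.*

**Proof.** Let $p_2$ be the density of $x_2$ and $F$ the distribution function of $e$.

*The lower bound.* Let $b\le0$, let $r$ be a median of $y$, and put $\phi(x)=P(y\le r\mid x_1=x)$. Then $E\phi(x_1)=1/2$. For $x<x'$, monotonicity of $g_2$ gives

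$$F^{-1}(\phi(x'))\le F^{-1}(\phi(x))-\alpha(x'-x).$$

Fix $x<x'$ with $P(x_1\le x)>0$ and $P(x_1\ge x')>0$. Either $\phi(x)$ exceeds $1/2$, or $\phi(x')$ falls below $1/2$, by an amount that does not depend on $g$. Since $\phi$ is nonincreasing, Pinsker's inequality $I(g)\ge2E(\phi(x_1)-1/2)^2$ gives the bound.

*(i)* Let $z$ be a nondecreasing function of $y$ with the same law as $x_2$. For each $r$, the event $\{z\le r\}$ has the form $\{x_2\le\zeta(x_1)\}$ with $\zeta$ nonincreasing. Thus the function

$$x\mapsto P(z\le r\mid x_1=x)-P(x_2\le r\mid x_1=x)$$

has mean zero and can change sign only from positive to negative. It follows that the joint distribution function of $(x_1,z)$ dominates that of $(x_1,x_2)$.

The mixed derivative of $\log p(z-\alpha x)$ is $-\alpha\rho'$, which is nonnegative and bounded. The generalized Hoeffding identity (Cambanis et al., 1976) therefore gives $E\log p(z-\alpha x_1)\ge E\log p(x_2-\alpha x_1)$. Hence

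$$I(g)\ge I(x_1,z)\ge E\log\frac{p(z-\alpha x_1)}{p_2(z)}\ge E\log\frac{p(x_2-\alpha x_1)}{p_2(x_2)}=I(x_1,x_2).$$

*(ii)* Let $N$ be the Lipschitz constant of $\rho$. Then $p(z+a)\ge p(z)\exp(a\rho(z)-Na^2/2)$. Integrating over $z$ shows that $E|\rho(e)|<\infty$, and the same bound then gives $I(x_1,x_2)<\infty$.

For fixed $z$, as $\alpha\to0$,

$$m(z):=E[x_1\mid x_2=z]=Ex_1-\alpha\operatorname{Var}(x_1)\rho(z)+o(\alpha).$$

Since $p$ is not log-concave, $\rho(z)<\rho(z')$ for some $z<z'$. For small $\alpha$, the $C^1$ function $m$ therefore has a negative derivative on some interval.

Let $\chi\ge0$ be a smooth bump supported in that interval, and define $g_2$ by $g_2'=1/(1+\chi)$. The density $q$ of $w=g_2(x_2)$ satisfies $(\log q)'(g_2(z))=((1+\chi)p_2)'(z)/p_2(z)$. Hence

$$\Delta:=E\big[x_1(\log q)'(w)\big]=\int m\,p_2'-\int m'\chi\,p_2.$$

We scale $\chi$ up until $\Delta>0$. Using $q$ as the working density in Eq. 2 gives

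$$I(g)\le I(x_1,x_2)+E\big[\log q(w)-\log q(w-bx_1)\big]=I(x_1,x_2)+b\Delta+o(b).$$

The expansion follows by dominated convergence. Indeed, $p_2'/p_2-\rho$ is bounded and $g_2^{-1}$ is Lipschitz, so $|(\log q)'(w+a)|$ is at most a constant times $1+|\rho(e)|$ for $|a|\le1$.

A small negative $b$ gives the required $g$. A nonincreasing path from it cannot reach $b=0$, so the lower bound applies along the whole path. ∎

Log-concavity of the noise alone does not give Theorem 2 for $I$. The restriction on the working density is also needed.

**Proposition 1 (A spurious minimum with Gaussian noise)** *Let $x_1$ and $e$ be independent standard Gaussian variables, and let $x_2=x_1+e$. There is a segment in $\mathcal G$ ending at $g^*$ on which $I$ has a local minimum of positive value.*

**Proof.** For large $\omega$, let $u\in[0,2\pi/\omega)$ be the remainder of $x_1$ modulo $2\pi/\omega$. Take

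$$g_1(x_1)=x_1-u,\qquad g_2(z)=z+\frac{\sin\omega z}{2\omega}.$$

The output of $g^t$ is

$$y^t=e+(1-t)\Big(u+\frac{\sin(\omega(e+u))}{2\omega}\Big).$$

At $t=0$ this equals $g_2(e+u)$. Thus $I(g^0)\le\operatorname{Var}(u)/2\to0$ as $\omega\to\infty$.

At $t=1/2$ we have, uniformly in $x_1$,

$$E[\exp(i\omega y^{1/2})\mid x_1]=a\exp(-i\omega u/2)+o(1),\qquad a=-\frac1{2\pi}\int_0^{2\pi}\sin s\,\sin\big(\tfrac14\sin s\big)\,ds\ne0.$$

Since $\omega u$ is asymptotically uniform on $[0,2\pi)$, Pinsker's inequality keeps $I(g^{1/2})$ bounded away from zero.

For large $\omega$, the lower semicontinuous function $t\mapsto I(g^t)$ therefore attains its minimum over $[0,1/2]$ at some $t<1/2$. This minimum is positive, because $E[y^t\mid x_1]$ is strictly increasing in $u$. ∎

## 6. Conclusion

We asked whether the fitting step of PNL causal discovery can be trapped. For log-concave noise, a log-concave model for the output density removes every spurious local minimum of the population objective. Two alternating convex programs then recover the model from any start. For smooth noise that is not log-concave, a weak effect of a two-valued cause already traps the mutual information, even with unrestricted nonlinearities.

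Two questions remain open. Theorem 3 is asymptotic, and explicit sample sizes would require a quantitative lower bound on $\kappa$. We also do not know whether, for log-concave noise, the unrestricted mutual information admits a descending path to a solution from every point of $\mathcal G$. Proposition 1 shows that such a path cannot always be the straight line to the truth.
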